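# Memory lower bounds for dynamic probabilistic maps of objects with drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed to maintain a probabilistic map of indistinguishable objects that move on $N$ cells and interact only by never sharing a cell. When drift is allowed, polynomial memory does not suffice in general. This holds for typical measurements, for a constant error, and for motion that forgets its initial condition in polynomial time.

The main result is a family of directed networks with time-invariant jump rates between $N^{-7}$ and $1$, mixing time at most $N^8$, and a fixed schedule of noisy single-cell inspections. Over a long range of times, the exact map determines the occupancy of certain uninspected cells with vanishing average error. Every filter with $2^{N^{1/30}}$ bits of memory has average error at least $1/4-o(1)$ on those cells. If the rates may vary periodically, the same happens on a two-lane grid for filters with $2^{cN}$ bits, which is optimal up to the constant $c>0$. The models are specially constructed and use one-way edges, and the times involved are superpolynomial in $N$.

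## 1 Introduction

A vehicle that must avoid or find moving objects with unreliable sensors acts on a *probabilistic map*: the conditional distribution of the objects' positions given the measurements. For $n$ objects in $N$ cells this distribution has $\binom Nn$ entries, so something much smaller has to be propagated in its place.

Hespanha and Kizilocak [6] proposed to propagate one function on the cells, the aggregate measurement function. Their objects are indistinguishable, keep a minimum distance, and otherwise move independently. They showed that sensor fusion preserves the resulting product form exactly. A short prediction step preserves it up to a second-order error, except at configurations where two objects nearly touch. This leaves open whether the errors made at contacts can be controlled over time, by their recursion or by any richer one of polynomial size.

We show that in general they cannot, even when the minimum distance only forbids two objects from sharing a cell. Several features of our setting suggest the opposite answer:

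1. The motion cannot copy information. Under common noise, the number of cells in which two configurations differ never increases.
2. The motion cannot store information. It forgets its initial configuration in polynomial time.
3. Each measurement concerns one cell, follows a fixed schedule, and is generated by the model rather than by an adversary.

Our main contribution, Theorem 3, is a lower bound of $2^{N^{1/30}}$ bits for certain time-invariant directed networks. Theorem 2 gives $2^{cN}$ bits for certain periodic nearest-neighbor rates on a two-lane grid. Both bounds apply to every recursive algorithm, with no limit on computation and no complexity assumption. They hold even if only the occupancy probabilities of some uninspected cells are required. The horizon is necessarily long, since over a short one a filter could store all the measurements.

The idea is to build $k$ pairs of identical subsystems. The sensors reveal what the two members of a pair are doing, but not which member is which. An observer can follow them consistently for a very long time, so it faces a fixed unknown string of $k$ bits, although the objects themselves remember nothing. One more sensor gives rare and weak evidence about this string. Using that evidence efficiently requires keeping score for exponentially many candidates.

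Classical negative results concern exact finite-dimensional filters [5] or particular algorithms [1]. Positive results for factored approximations [3, 10] assume strong mixing and weak interaction. Short memory suffices, on average over time, to predict the next *measurement* of any hidden Markov model [13], but this says nothing about uninspected cells. We know of no published lower bound of the present kind for exclusion dynamics.

Several ingredients come from earlier work. That a filter can remember what the signal forgets goes back to Blackwell [2]. Rebeschini and van Handel [11], the closest work to ours, made this effect robust to noise by observing parities across space and time. Section 4 follows their idea, but has to produce the parities from the motion. Section 3.2 adapts Shamir's hide-and-seek argument [12]; see also [9] for memory bounds in learning. The inability of comparator networks to copy is studied in [4]. The registers in Section 5 are a queueing version of the wandering shock of [7].

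## 2 Probabilistic maps

Let $n$ objects occupy distinct cells of a region with $N$ cells, and let $\eta(x)\in\{0,1\}$ be the occupancy of cell $x$. Each directed edge $x\to y$ carries an independent Poisson clock, whose rate may depend on time. When it rings, an object at $x$ moves to $y$ if $y$ is empty:
$$(\eta(x),\eta(y))\mapsto(\eta(x)\wedge\eta(y),\ \eta(x)\vee\eta(y)).\tag{1}$$
This is the exclusion process. It is the continuous-time limit of the motion model in [6] when the minimum distance is one cell. The map (1), called a *comparator*, does not increase Hamming distance.

An *inspection* of a cell returns $1$ with probability $1-p_1$ if the cell is occupied, and with probability $p_3$ if it is empty. This is the sensor of [6] with a range of one cell. Inspections are conditionally independent and may be simultaneous. We fix arbitrary $p_1,p_3\in(0,1)$ with $p_1+p_3\ne1$.

Time is divided into *epochs* $0,1,2,\dots$ of equal length, and the rates repeat in every epoch. Epoch $0$ has no inspections. Every later epoch follows the same deterministic schedule of polynomially many inspections. Let $\eta_t$ be the configuration at the end of epoch $t$, and $Y_t$ the results obtained by then. The *occupancy map* is
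$$m_o(x;t):=P(\eta_t(x)=1\mid Y_t).$$

A *filter with $s$ bits* has at most $2^s$ memory states. After each measurement it updates its state by an arbitrary, possibly randomized, rule that may depend on the model and the time. From its state it produces estimates $\hat m(x;t)\in[0,1]$.

**Definition.** A sequence of models indexed by $k$, with $N$ polynomial in $k$, is *hard* if each has a set $\mathcal T$ of $2k$ *target cells* such that the following hold as $k\to\infty$, uniformly in the prior, the filter and $t$.

- **(H1)** From any two initial configurations, the distributions after one epoch differ by at most $2^{-k}$ in total variation.
- **(H2)** For all $t\ge2^{1.01k}$,
$$\frac1{2k}\sum_{x\in\mathcal T}E\,|m_o(x;t)-\eta_t(x)|=o(1).$$
- **(H3)** For every filter with at most $2^{k/20}$ bits and all $t\le2^{1.03k}$,
$$\frac1{2k}\sum_{x\in\mathcal T}E\,|\hat m(x;t)-\eta_t(x)|\ge\frac14-o(1).$$

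For $2^{1.01k}\le t\le2^{1.03k}$, every such filter therefore differs from the true occupancy map by at least $1/4-o(1)$, on average over the targets. The uniform prior, which has the product form of [6], is included.

An event holds *with overwhelming probability* (w.o.p.) if, for each fixed $C$, it fails with probability less than $2^{-Ck}$ when $k$ is large. All such bounds below are uniform, so we may intersect $2^{O(k)}$ of these events. We do so without further comment.

## 3 Hidden symmetries

This section gives conditions under which a sequence of models is hard.

Suppose that a distinguished *alarm cell* is inspected once, at the end of each epoch $t\ge1$, with result $z_t$. Let $y_t$ collect the other results of that epoch. Let $\xi_t$ be the noise that drives the motion and those other inspections. The $\xi_t$ are independent copies of a variable $\xi$, and
$$\eta_t=\Phi(\eta_{t-1},\xi_t),\qquad y_t=\Psi(\eta_{t-1},\xi_t).$$

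Index the targets by $(i,\sigma)$, with $1\le i\le k$ and $\sigma\in\mathbb F_2$. For a binary array $a$ on the targets and $c\in\mathbb F_2^k$, put
$$(c\cdot a)(i,\sigma):=a(i,\sigma+c_i),\qquad \operatorname{miss}(a,c):=\#\{i:a(i,c_i)=0\}.$$
We write $|c|$ for Hamming weight. In the following assumptions, $w=o(k)$.

**Assumption 1 (forgetting).** There is a function $\eta(\xi)$ such that, w.o.p., $\Phi(\cdot,\xi)$ is constant with value $\eta(\xi)$.

**Assumption 2 (symmetry).** For each $c\in\mathbb F_2^k$ there is a map $T_c$ that preserves the law of $\xi$ and satisfies, w.o.p. for independent $\xi,\xi'$,
$$\Psi(\eta(T_c\xi),T_c\xi')=\Psi(\eta(\xi),\xi'),\qquad \eta(T_c\xi)|_{\mathcal T}=c\cdot\eta(\xi)|_{\mathcal T}.$$

**Assumption 3 (rare alarm).** There is an array $a=a(\xi)$ that w.o.p. differs from $\eta(\xi)|_{\mathcal T}$ in at most $w$ places. The pairs $(a(i,0),a(i,1))$ are independent over $i$. Each entry is $1$ with probability $1/2+o(1)$, and each pair is $(1,1)$ with probability at most $1/4+o(1)$. The alarm cell is occupied in $\eta(\xi)$ with probability at least $2^{-k-o(k)}$. W.o.p., it is occupied only if $\operatorname{miss}(a,0)\le w$.

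**Assumption 4 (tracking).** For $T\le4^k$, one can compute arrays $\hat a_1,\dots,\hat a_T$ from $y_1,\dots,y_T$ with the following property. W.o.p. there is a single $c$ such that every $\hat a_t$ differs from $c\cdot a(\xi_t)$ in at most $w$ places.

**Theorem 1.** *A sequence of models with $N$ polynomial in $k$ that satisfies Assumptions 1–4 is hard.*

Property (H1) is immediate from Assumption 1. The other two use the estimate
$$P\big(\operatorname{miss}(a,c)\le3w,\ \operatorname{miss}(a,c')\le3w\big)\le2^{-k-|c-c'|+o(k)}.\tag{2}$$
To see it, sum over the $2^{o(k)}$ sets of at most $6w$ exceptional indices. Every other index contributes a factor $1/2+o(1)$ if $c_i=c'_i$, and at most $1/4+o(1)$ otherwise.

### 3.1 Unlimited memory

*Proof of (H2).* We estimate the targets from the last $T=\lceil2^{1.01k}\rceil$ epochs. By Assumption 1 we may number these $1,\dots,T$ and take $\eta_t=\eta(\xi_t)$. Let $\hat a_t$ and $c$ be as in Assumption 4. For $e\in\mathbb F_2^k$ define
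$$I(e):=\{t:\operatorname{miss}(\hat a_t,e)\le2w\},\qquad Z(e):=\sum_{t\in I(e)}\frac{z_t-p_3}{1-p_1-p_3}.$$
W.o.p., every epoch that ends with the alarm cell occupied lies in $I(c)$, and $t\in I(e)$ implies $\operatorname{miss}(a(\xi_t),e+c)\le3w$.

Fix $0<\epsilon<0.001$. By Assumption 3, (2) and Chernoff's bound, the following hold w.o.p. for all $e$:

- $|I(e)|\le2^{0.01k+o(k)}$;
- $I(c)$ contains at least $2^{0.01k-o(k)}$ epochs with an occupied alarm cell;
- if $|e-c|\ge\epsilon k$, then $I(e)$ contains at most $2^{(0.01-\epsilon)k+o(k)}$ such epochs.

Given the $\xi_t$, the terms of $Z(e)$ are independent and bounded, and its mean is the number of such epochs in $I(e)$. By Hoeffding's inequality, w.o.p. every $Z(e)$ is within $2^{0.006k}$ of this mean. A maximizer $\hat c$ of $Z$ therefore satisfies $|\hat c-c|<\epsilon k$, and $\hat c\cdot\hat a_T$ is wrong on at most $2\epsilon k+2w$ targets.

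Finally, $E|m_o-\eta_t(x)|=2E[m_o(1-m_o)]$ is at most twice the error probability of any estimate based on $Y_t$. Since $\epsilon$ is arbitrary, (H2) follows. ∎

### 3.2 Bounded memory

*Proof of (H3).* Fix $T\le2^{1.03k}$ and a filter with $s\le2^{k/20}$ bits. Constants $C$ depend only on $p_1,p_3$.

Generate the noise as $\xi_t=T_c\xi'_t$, where $c$ is uniform and the $\xi'_t$ are independent copies of $\xi$. This does not change its law. By Assumptions 1 and 2 we may take
$$y_t=\Psi(\eta(\xi'_{t-1}),\xi'_t),\qquad \eta_T|_{\mathcal T}=c\cdot\eta(\xi'_T)|_{\mathcal T}.\tag{3}$$
Thus $c$ enters the measurements only through the $z_t$.

Let $S_t$ be the set of $e$ for which the alarm cell is occupied in $\eta(T_e\xi'_t)$. By Assumptions 2 and 3, w.o.p. every $e\in S_t$ has $\operatorname{miss}(a(\xi'_t),e)\le3w$. Hence (2) gives
$$P(e\in S_t)\le2^{-k+o(k)},\qquad E|S_t|^2\le(3/2)^k\,2^{o(k)}.$$
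With $Q:=2^{0.9k}$, Markov's inequality yields $P(|S_t|>Q)\le2^{-1.2k}$.

Divide epochs $1,\dots,T$ into at most $2^{0.04k}+1$ blocks of length at most $\lceil2^{0.99k}\rceil$. Within a block, let $J_c$ consist of the first ten epochs, or all if there are fewer, for which $c\in S_t$ and $|S_t|\le Q$. Let $P_c$ be the law under which $z_t$ is the reading of an occupied cell when $t\in J_c$, and of an empty cell otherwise. It differs in total variation from the true law given $c$ by at most
$$T\,2^{-1.2k}+(2^{0.04k}+1)\big(2^{-0.01k+o(k)}\big)^{11}+o(1)=o(1).$$
Let $P_*$ be the law under which every $z_t$ is the reading of an empty cell. It does not depend on $c$.

Let $W_b$ consist of the filter's state and $\eta(\xi'_t)$ at the end of block $b$. It takes at most $2^{s+N}$ values. By (3), it is a randomized function of $W_{b-1}$ and the variables $(\xi'_t,z_t)$ of block $b$.

Fix $W_{b-1}$. The likelihood ratio $L_c$ of $P_c$ to $P_*$ on the block is a product of at most ten factors, one for each $z_t$ with $t\in J_c$. Hence $1/C\le L_c\le C$. Under $P_*$, it has mean $1$ given the $\xi'_t$.

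For a real vector $\lambda=(\lambda_c)$, changing one $z_t$ changes $\sum_c\lambda_cL_c$ by at most
$$d_t:=C\sum_{c:\,t\in J_c}|\lambda_c|.$$
Each $t$ lies in at most $Q$ of the sets $J_c$, and $|J_c|\le10$. The Cauchy–Schwarz inequality therefore gives $\sum_td_t^2\le CQ\|\lambda\|_2^2$. A function $F$ of independent variables with differences bounded by $d_t$ satisfies $Ee^{F-EF}\le e^{\sum d_t^2/8}$ [8]. Applying this given the $\xi'_t$, and then averaging,
$$E_*\exp\Big(\sum_c\lambda_c(L_c-1)\Big)\le\exp(CQ\|\lambda\|_2^2).$$

For an event $B$, let $v_c:=E_*[L_c-1\mid B]$. Jensen's inequality gives
$$\langle\lambda,v\rangle\le CQ\|\lambda\|_2^2+\log\frac1{P_*(B)}.$$
Taking $\lambda=v/(2CQ)$ shows that $\|v\|_2^2\le4CQ\log(1/P_*(B))$.

Apply this to each value of $W_b$ and average. Since $u-1-\log u\le(u-1)^2/u$ and $L_c\ge1/C$, the relative entropies of the conditional laws of $W_b$ satisfy
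$$\sum_c \mathrm{KL}\big(P_*^{W_b}\,\|\,P_c^{W_b}\big)\le C\sum_cE_*\big(E_*[L_c-1\mid W_b]\big)^2\le CQ(s+N).$$
By the chain rule, the relative entropy for the whole sequence $(W_b)$, averaged over $c$, is at most
$$(2^{0.04k}+1)\,CQ(s+N)\,2^{-k}=O(2^{-0.01k}).$$

By Pinsker's inequality, the joint law of $c$ and the last $W_b$ is within $o(1)$ of a law under which they are independent. Under that law, whenever $\eta(\xi'_T)$ differs at $(i,0)$ and $(i,1)$, equation (3) makes the occupancy of each of these targets a fair coin given $W_b$. Any estimate then has mean error $1/2$. By Assumption 3, this case covers an expected fraction at least $1/2-o(1)$ of the pairs. This proves (H3) and Theorem 1. ∎

The failure need not be transient. Suppose that one epoch in every $\lfloor2^{1.03k}\rfloor$ is left uninspected. Conditioning on the configuration and memory state at its start, we can apply (H3) afresh. The filter then fails at every epoch, while (H2) holds at all but a vanishing fraction of epochs.

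## 4 Periodic motion

We first let the rates vary in time, which gives a simple construction and the largest possible order of exponent. From now on,
$$w_0:=\lceil k/\sqrt{\log k}\,\rceil,$$
and $w$ is a large constant multiple of $w_0$.

**Theorem 2.** *There is a hard sequence of models on the $2\times2n$ grid, with $n=O(k)$ objects and $N=4n$ cells. Objects jump only between neighboring cells, the rates take the values $0$ and $1$, and their period is one epoch, of length polynomial in $N$.*

Here $2^{k/20}\ge2^{cN}$ for an absolute constant $c>0$. Conversely, over these horizons the full table of probabilities can be propagated in floating point with $2^N\operatorname{poly}(N)$ bits. All its operations involve nonnegative numbers, so relative rounding errors merely accumulate. Theorem 2 is thus optimal up to $c$.

*Proof of Theorem 2.* Call the top row the *lane*. The left $n$ cells of the bottom row form the *store*, and the other $n$ are *bays*. To *open* an edge means to give it rate $1$ for time $k^2$. W.o.p. this applies (1). Opening both directions at once has, w.o.p., the same effect in law as a fair random swap.

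*Basic operations.* Consider the path that runs leftward along the lane, down, and rightward along the store. Opening its edges in order $3n$ times packs its objects at the end of the store and empties the lane.

With the lane empty, we can carry the content of any bay along it. We can therefore empty a bay into the store, or fill an empty bay from the store. We can also apply a comparator or a fair swap to any two bays, by carrying the content of one to the lane cell above the other, acting on the vertical edge, and carrying the remainder back. These operations toss fair coins, sort, and evaluate AND/OR formulas in which each bay appears once.

*The code.* There are constants $d,\beta>0$ and, for large $k$, a $k\times2k$ matrix $H$ over $\mathbb F_2$ with at most $d$ ones in each row and column, such that
$$|He|\ge|e|\quad\text{whenever }|e|\le\beta k.\tag{4}$$
This is the unique-neighbor property of bipartite expanders [14]. The kernel of $H$ has dimension at least $k$. Order the coordinates so that every $c\in\mathbb F_2^k$ extends to a vector $\bar c$ in the kernel.

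*One epoch.* Let $K:=4+d2^d$. Reserve a *memory bay* for each pair $(v,\sigma)$, where $1\le v\le2k$. First empty the lane and all other bays.

For each $v$ in turn, toss $2k+1$ coins, each represented by one object in a pair of bays. Let $h_v$ be the number of heads. Sort the head bays and the tail bays separately. For $1\le j\le K$, retain
$$\mathbf 1[h_v\ge k+j]\ \text{ as copy $j$ of }(v,1),\qquad \mathbf 1[2k+1-h_v\ge k+j]\ \text{ as copy $j$ of }(v,0).$$
Empty and reuse the coin bays.

Put $r(v):=\mathbf 1[h_v>k]$. Unless $|h_v-k|\le K$, every copy of $(v,\sigma)$ equals $\mathbf 1[r(v)=\sigma]$. Thus, although the motion cannot copy a given bit, it can create a random bit in several copies. The exceptions are independent and have probability $O(k^{-1/2})$, so w.o.p. there are at most $w_0$.

Use the copies as follows.

1. For each $v$, form the OR over $\sigma$ of the AND of copy 3 of $(v,\sigma)$ and the memory bay $(v,\sigma+1)$. Inspect the result $k^2$ times.
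2. Shuffle copies $5,\dots,K$ of each $(v,\sigma)$ by $k^3$ rounds of adjacent fair swaps. For each row of $H$, form the OR, over all patterns $(\sigma_v)$ of odd weight on that row, of the AND of unused shuffled copies of the $(v,\sigma_v)$. Inspect the result $k^2$ times.
3. For $i\le k$, place copy 1 of $(i,\sigma)$ in target $(i,\sigma)$. Place the AND over $i\le k$ of copy 2 of $(i,0)$ in the alarm cell.
4. Replace the content of each memory bay $(v,\sigma)$ by copy 4 of $(v,\sigma)$. Empty all bays other than the targets, the alarm cell and the memory.

This takes $O(k)$ bays and polynomial time.

*Verification.* W.o.p. the process can be coupled to one with perfect operations and uniform shuffles. The proof of Theorem 1 uses at most $4^k$ consecutive epochs, so it suffices to treat that ideal process.

Its final configuration depends only on $h=(h_v)$, which gives Assumption 1. Assumption 3 holds with $a(i,\sigma)=\mathbf 1[r(i)=\sigma]$.

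Let $T_c$ replace $h_v$ by $2k+1-h_v$ whenever $\bar c_v=1$. Applied in two consecutive epochs, it leaves the values in step 1 unchanged. In step 2 it permutes the terms of each formula, because $\bar c$ has even weight on every row. The shuffled copies are exchangeable, so the conditional law of $y_t$ given the two vectors $h$ is unchanged. Take $\xi=(h,U)$, where $U$ is an independent uniform variable used to sample from this law and is fixed by $T_c$. This gives Assumption 2.

W.o.p. the inspections yield vectors $\delta_t$ and $s_t$ within distance $w_1=O(w_0)$ of $r_t-r_{t-1}$ and $Hr_t$. Put $x_1=0$, and choose each later $x_t$ so that
$$|x_t-x_{t-1}-\delta_t|\le5w_1,\qquad |Hx_t-(s_t-s_1)|\le2w_1.$$
Let $e_t:=x_t-(r_t-r_1)$. If $|e_{t-1}|\le4w_1$, then $r_t-r_1$ is a valid choice. Every valid choice has $|e_t|\le10w_1$ and $|He_t|\le4w_1$, so (4) gives $|e_t|\le4w_1$. By induction, Assumption 4 holds with $\hat a_t(i,\sigma)=\mathbf 1[x_t(i)=\sigma]$ and $c=(r_1(i))_{i\le k}$. ∎

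## 5 Time-invariant motion

We now remove the external timing. The following is our main result.

**Theorem 3.** *There is a hard sequence of models on directed graphs with $N=\Theta(k^{27})$ cells in which the rates do not depend on time. Every nonzero rate lies in $[N^{-7},1]$, and an epoch lasts at most $N^8$.*

For large $k$ we have $2^{k/20}\ge2^{N^{1/30}}$. Two new difficulties arise. The part of the network that computes the alarm is not symmetric, and congestion could carry this asymmetry back to the inspected cells. Stray objects could also reach the alarm cell. Either effect, at a polynomially small rate, could reveal the hidden string long before time $2^k$. Both must be excluded with overwhelming probability.

### 5.1 The network

A *tank* is a tree of cells. It consists of a path, the *trunk*, whose cells are numbered as levels $1,2,\dots$, and possibly some *branches* attached to the top of the trunk. Each branch is a path of $k$ cells. All edges of a tank point toward level $1$ and have rate $\Lambda$. We call them *fast*.

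The *inlets* of a tank are the far ends of its branches, or the top of its trunk if it has no branches. Its *load* is the number of objects in it. Every other edge is *slow* and leads from a trunk cell of one tank to an inlet of another. Set
$$D=k^8,\qquad M=k^{24},\qquad \alpha=k^{27},\qquad \Lambda=k^{180}.$$
An epoch has length $k^{32}$ and is divided into *slots* of length $k^{10}$. A *step* is a duration of $12D$. We rescale time at the end.

One tank, the *store*, supplies and collects the objects. Every other tank has a slow edge, its *drain*, from level $1$ to the store.

*Registers.* For $i\le k$, $\sigma\in\mathbb F_2$ and $u\le k^2$, the register $X(i,\sigma,u)$ is a trunk of $2M$ cells. It is supplied at rate $\alpha$ from level $1$ of the store, and its drain has rate $\alpha$. Its *output cell* is level $M$.

*Threshold tanks.* Each has a trunk of $4D$ cells, an output cell at level $D$, and a *relief* edge of rate $k^3$ from level $2D$ to the store. It receives slow edges, its *feeds*, from output cells as follows. Here $e=\{u,v\}$ ranges over pairs of distinct indices up to $k^2$.

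| Tank | Fed from | Rate of each feed | Drain rate |
|---|---|---|---|
| $G(i,\sigma,e)$ | $X(i,\sigma,u)$ and $X(i,\sigma,v)$ | $8$ | $12$ |
| $F(i,e)$ | $G(i,0,e)$ and $G(i,1,e)$ | $2$ | $1$ |
| $A_0$ | $X(i,0,1)$ for all $i\le k$ | $8k$ | $8k^2-4k$ |
| $A_j$, $1\le j\le k$ | $A_{j-1}$ | $3k-2j+2$ | $1$ |

Among these only $A_0$ has branches, one for each feed.

*The store.* Let $n$ be $k$ plus the number of cells outside the store. The store has a trunk of $n$ cells and $k+2$ branches. Branch $i\le k$ is fed at rate $8k$ from the output cell of $X(i,1,1)$. One more branch receives the drains and reliefs of the $A_j$. The last, the *common branch*, receives all other drains and reliefs. The load of the store is always at least $k$.

*Sensors.* At the end of each slot, the output cell of every $F(i,e)$ is inspected $k^2$ times, which determines its occupancy w.o.p. The alarm cell is the output cell of $A_k$. Target $(i,\sigma)$ is the output cell of $X(i,\sigma,1)$.

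There are $N=\Theta(k^{27})$ cells, and the total slow rate is $O(k^{30})$.

### 5.2 Evolution of the loads

The events in this subsection concern only the clocks. Their consequences hold for all initial configurations at once.

A configuration is *at rest* if no fast move is possible. At rest, level $j$ of a tank is occupied exactly when the load is at least $j$. If the load fits in the trunk, the branches are empty.

Call an interval in which every fast clock rings a *sweep*. Each fast move lowers the sum of the objects' distances to level $1$, which is at most $N^2$. Thus $N^2$ sweeps without a slow ring bring every configuration to rest. They take expected time at most $N^3/\Lambda$.

A slow ring is *regular* if $N^2$ sweeps have been completed since the previous slow ring, or since the start. Slow rings are irregular independently, with probability $O(k^{30}N^3/\Lambda)=O(k^{-69})$. W.o.p., two epochs contain at most $k^{63}$ slow rings. They therefore contain no irregular ring with probability $1-o(1)$, and at most $w_0$ irregular rings w.o.p.

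A *burst* runs from just before one regular ring to just before the next. It starts at rest. W.o.p. it contains at most $w_0+1$ slow rings and lasts less than a step. Fast rings fix the starting configuration and do not increase Hamming distance. Consequently:

**(R)** During a burst, the configuration differs from the one at its start in at most $2w_0+2$ cells.

Call a register or threshold tank *on* if its load is at least the level of its output cell, and *off* otherwise.

**Lemma 1.** *W.o.p. every threshold tank has load at most $3D$ after the first step, and from the start if it is initially empty. Over any interval after the first step, the following hold.*

*(a) Disregard the feeds from tanks that are off throughout the interval. If the remaining feed rates sum to at most the drain rate minus $1$, the tank becomes empty within one step and then stays off.*

*(b) Suppose the feeds from tanks that are on throughout have total rate at least $1$ plus the drain rate plus the rate of the tank's outgoing feed, if any. Then the tank is on after one step and stays on.*

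*Proof.* A threshold tank has at most $k+3$ slow edges, each of rate at most $k^3$. By the Poisson tail bound, w.o.p. the number of rings of each, in every interval of length $t$ up to one epoch, is within $t/(4k)+k^6$ of its mean. These deviations and the irregular rings together amount to at most $t/2+D/4$.

Suppose that the outgoing edges sure to move an object at regular rings exceed, in total rate by at least $1$, the incoming edges that may do so. Then the load falls by at least $t/2-D/4$ in time $t$. The analogous statement holds for a rise. Since loads are at most $5D$, neither situation can last a full step.

While the load is at least $2D$, the relief moves an object at each regular ring, and its rate exceeds that of all feeds by more than $1$. So the load drops below $2D$ within a step and never again exceeds $3D$. From then on, the inlets of all threshold tanks are empty at regular rings.

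For (a), apply the bound on the fall while the load is positive. For (b), apply the bound on the rise while it is below $2D$. Once the load has reached $0$ in case (a), it stays at most $D/4+1$. Once it has reached $2D$ in case (b), it stays at least $2D-D/4-1$. ∎

With the rates in the table, $G$ and $A_0$ compute the AND of their inputs, $F$ computes the OR, and $A_j$ repeats $A_{j-1}$. Each does so with a delay of one step.

After the first step, a regular ring acts on the load $q$ of a register as follows. The supply adds $1$ if $q<2M$. The drain subtracts $1$ if $q\ge1$. An edge leaving the output cell subtracts $1$ if $q\ge M$.

Define the *reference load* as the stationary chain that obeys these rules at every ring. Different registers use different clocks, so their reference loads are independent. A register is *steady* in a slot if its reference load stays above $M+w_0$ throughout, or stays below $M-w_0$ throughout.

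**Lemma 2.** *The stationary law of a reference load is uniform up to a factor $1+O(1/k)$. W.o.p., copies of this chain from all starting values merge within time $k^{27}$. W.o.p., after time $2k^{27}$ every register's load is within $w_0$ of its reference load. W.o.p., at most $w_0$ registers fail to be steady in any slot.*

*Proof.* The edges leaving the output cell have total rate at most $9k^2$. Detailed balance gives the first claim, since $(1+9k^2/\alpha)^{2M}=1+O(1/k)$.

The update maps are monotone, so all copies merge when the highest reaches $0$. This takes expected time $O(M^2/\alpha)\le M$ from any state. Repeating the attempt proves the second claim.

The maps are also $1$-Lipschitz, and each irregular ring adds at most $1$ to the discrepancy. Comparing over the preceding time $k^{27}$ proves the third claim.

A reference load that starts a slot farther than $k^{20}$ from $M$ is steady w.o.p. Indeed, its symmetric part fluctuates on the scale $\sqrt{\alpha k^{10}}=k^{18.5}$, and its other edges ring $O(k^{12})$ times. Each of the $2k^3$ registers is therefore unsteady with probability $O(k^{-4})$, independently. More than $w_0$ are unsteady with probability at most $(C/k)^{w_0}$. ∎

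### 5.3 Proof of Theorem 3

Let $\eta^*$ be the configuration at rest with all objects in the store, and define $\eta(\xi):=\Phi(\eta^*,\xi)$. We check the four assumptions.

*Forgetting.* Consider an interval of length $k^{30}$, and run all initial configurations with the same clocks. With probability $1-o(1)$, there is no irregular ring, the conclusions of both lemmas hold, and $N^2$ sweeps follow the last slow ring. The register loads then agree in all runs after time $2k^{27}$.

Whatever their state a time $k^{27}$ earlier, two given registers are both steady and off in a given slot with probability at least $1/5$. We can make $k^2$ such trials. So w.o.p., for every $(i,u)$, some later slot has $X(i,0,u)$ and $X(i,1,u)$ off throughout.

In that slot, for each $e$ containing $u$, both tanks $G(i,\sigma,e)$ become empty, and then $F(i,e)$ does. For $(i,u)=(1,1)$, the tanks $A_0,\dots,A_k$ become empty in turn.

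Once the tanks feeding a threshold tank agree in all runs, its load evolves by common monotone maps. All runs therefore agree on it when the highest load reaches $0$. Hence all loads agree, that of the store by conservation. The final configurations are at rest with empty branches, so they coincide.

An epoch contains $k^2$ independent intervals of this length, and runs that have merged stay merged. This proves Assumption 1.

*Symmetry.* Let the *core* consist of:

- the tanks $X$, $G$ and $F$;
- the $2k$ branches fed from target cells;
- the common branch and the lowest $k$ levels of the store.

For each $i$ with $c_i=1$, exchange $\sigma=0$ and $\sigma=1$ in the tanks $X(i,\cdot,\cdot)$ and $G(i,\cdot,\cdot)$. Also exchange the branches fed from targets $(i,0)$ and $(i,1)$. This preserves all rates within the core and fixes every cell of every $F$. Let $T_c$ permute the clocks within the core accordingly, leaving the rest of the noise unchanged.

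Run the original and the transformed clocks from $\eta^*$ for two epochs. The runs have the same bursts; we count the time before the first regular ring as a burst. We claim that w.o.p. the runs always agree on the tanks $X,G,F$, up to the exchange.

Suppose that they agree at the start of a burst. By Lemma 1, in both runs the branches are empty and the lowest $k$ levels of the store are full. They can come to differ only through the exits of the core's branches, or the edge entering level $k$ of the store.

Number the cells of a branch $1,\dots,k$ from its inlet, and suppose that objects have so far entered it at the same times in both runs. Let $x_j$ be the position of the $j$th to enter, with $x_j=\infty$ after it leaves. Then
$$\min(x_j,\,k-j+1)$$
is the same in both runs. For $j=1$ this holds because the object moves freely up to cell $k$. For $j>1$, whether a move from a cell $x\le k-j$ is blocked is determined by $\min(x_{j-1},k-j+2)$.

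At most $w_0+1<k-1$ objects enter during the burst, so the occupancy of the inlet is the same in both runs. The same argument applies to the vacancies that enter the store at level $1$ and travel upward. The tanks $X,G,F$ meet the rest of the network only at these inlets and at that level. By induction over the rings, they agree throughout the burst. This proves the claim and Assumption 2.

*Rare alarm.* Start the reference chain of $X(i,\sigma,1)$ from $0$ at the beginning of the epoch. Let $a(i,\sigma)$ indicate that it ends at a value at least $M$. By Lemma 2, these bits are independent and equal $1$ with probability $1/2+o(1)$. By Lemma 2 and (R), w.o.p. they differ from the target occupancies in $O(w_0)$ places.

Suppose that $\operatorname{miss}(a,0)>w_0$. Then w.o.p. some $X(i,0,1)$ is steady and off in the last slot. By Lemma 1, all of $A_0,\dots,A_k$ are off during its last two steps. At the start of the final burst, their levels $D$ and above are therefore empty.

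Objects move only downward within a tank. So during this burst, the output cell of $A_j$ can be occupied only by an object that entered $A_j$ during the burst. To occupy the alarm cell, all $k$ feeds $A_0\to A_1\to\dots\to A_k$ would have to ring in one burst. This is impossible, since $k>w_0+1$.

Conversely, with probability $(1/2-o(1))^k$, all the reference loads of the $X(i,0,1)$ exceed $M+k^{20}$ at the start of the last slot. Independently, with probability $1-o(1)$, the slot ends with $N^2$ sweeps after its last slow ring. Outside the negligible exceptional events of the lemmas, $A_k$ is then on and the configuration is at rest. The alarm cell is therefore occupied with probability at least $2^{-k-o(k)}$. This proves Assumption 3.

*Tracking.* Fix $i$ and a slot. Let $V_\sigma$ be the set of $u$ for which the reference load of $X(i,\sigma,u)$ ends the slot at a value at least $M$. By independence, w.o.p. both $V_0\setminus V_1$ and $V_1\setminus V_0$ have at least $k^2/5$ elements.

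Form a graph on $\{1,\dots,k^2\}$ whose edges are the pairs $e$ for which the output cell of $F(i,e)$ is found occupied. By the two lemmas and (R), w.o.p. this graph is the union of the cliques on $V_0$ and $V_1$, after deletion of at most $Cw_0$ vertices.

Choose any sets $\hat V_0,\hat V_1$ with the same property. Delete both exceptional sets of vertices. The remaining graph has exactly two maximal cliques with more than one vertex, and any description of it as a union of two cliques must use these. Hence $\hat V_0,\hat V_1$ equal $V_0,V_1$ in some order, up to $O(w_0)$ vertices.

From one slot to the next, each $V_\sigma$ changes in at most $w_0$ vertices, whereas $V_0$ and $V_1$ differ in at least $2k^2/5$. Order each new pair of estimates so that it best matches the previous pair. There is then a single bit $c_i$ such that $\hat V_\sigma$ approximates $V_{\sigma+c_i}$ in every slot.

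At the end of epoch $t$, set $\hat a_t(i,\sigma)=1$ if vertex $1$ is adjacent to more than half of $\hat V_\sigma\setminus\hat V_{\sigma+1}$. Suppose that $X(i,0,1)$ and $X(i,1,1)$ are both steady. If $1\in V_{\sigma+c_i}$, vertex $1$ is adjacent to all but $O(w_0)$ of these vertices. Otherwise it is adjacent to only $O(w_0)$ of them. So $\hat a_t$ agrees with $c\cdot a(\xi_t)$ for all but $w_0$ values of $i$. This proves Assumption 4.

Theorem 1 now shows that the sequence is hard. Dividing all rates by $\Lambda$ puts them in $[k^{-180},1]\subset[N^{-7},1]$ and makes an epoch last $k^{212}\le N^8$. ∎

## 6 Conclusions

Indistinguishability, a minimum distance and independent motion away from contact do not by themselves make probabilistic maps compressible. Adding time invariance and polynomial mixing does not help: on the directed networks of Theorem 3, even a rough occupancy map needs $2^{N^{1/30}}$ bits on typical measurements. With periodic drift on a two-lane grid, the memory needed can be a fixed power of the size of the full joint distribution.

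Any guarantee for a compact recursion that is uniform in time must therefore restrict the motion or the sensors further. Our constructions use one-way edges and leave the target cells uninspected. They give no lower bound for reversible motion, for sensors that cover the whole region, or for time-invariant motion in the plane. We have not tried to optimize the exponent $1/30$.
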